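\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\lab}{\mathrm{label}}

\title{Efficient Out-of-Distribution Generalization Costs\\ Dimension Times Entropy Counterfactual Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One training environment does not in general reveal which features are invariant. The counterfactual supervision-based information bottleneck (CSIB) of Deng and Jia therefore asks for the labels of at most $2d$ synthetic inputs in dimension $d$. It relies on exact entropy minimization, and finding an effective algorithm for that step was left open. We determine how many labels are needed once computation is counted. The answer is $dH$, where $H$ is the entropy of the invariant features in bits. First, on instances where exact entropy minimization needs no labels, efficient learners need $(1-o(1))dH$ of them. This holds unconditionally for statistical query learners when $H\gg\log\log d$, and for all learners under subexponential Learning With Errors when $\log d\ll H\le d^{o(1)}$. Polynomial hardness of Learning With Errors already rules out every efficient implementation of CSIB. Second, we give an efficient learner that uses $d(H+O(\log H))$ labels on well-conditioned instances, however large the distribution shift is.
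\end{abstract}

\section{Introduction}
A model may owe its training accuracy to features that have nothing to do with its task. An animal classifier, for instance, can learn to read the landscape, and then break down when the animal is photographed somewhere new \cite{beery}. Out-of-distribution (OOD) generalization asks for predictors that survive such changes.

Invariant risk minimization \cite{irm} looks for such predictors by comparing several environments. For linear classification, Ahuja et al.\ \cite{ahuja} added an information bottleneck, which prefers the accurate representation of least entropy. Deng and Jia \cite{dengjia} observed that this representation can be the spurious one. Their method, CSIB, tests it by asking an annotator to label two counterfactual inputs, and starts again without it if the labels agree. CSIB uses one environment and at most $2d$ labels. Its analysis assumes that entropy is minimized exactly, whereas its implementation minimizes variance, and the authors name a better entropy minimizer and the cost of supervision among the remaining issues. We show that these two issues are tied together: an efficient learner must pay for entropy with labels, at a rate that we compute.

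\textbf{Contributions.} Let test inputs have norm at most $R$, and let the invariant features have entropy $H$ at resolution $1/R$. We prove that a statistical query learner with $k$ counterfactual labels and $Q$ queries must have $k+\log Q\ge(1-o(1))dH$ in a wide range of parameters (Theorem \ref{thm:sq}). For arbitrary efficient learners, Learning With Errors (LWE) gives $k\ge d(H-\frac12\log d)$ up to lower-order terms (Theorem \ref{thm:lwe}). Both bounds hold with one invariant feature, orthogonal mixing, Gaussian spurious features and noiseless labels. We then match the leading constant by an algorithm that allows many invariant features, non-orthogonal mixing and unknown feature distributions (Theorem \ref{thm:alg}). Its label count does not depend on $R$, while learning the labeling hyperplane directly takes about $d\log R$ labels. The earlier computational barriers for invariant learning that we know of \cite{gu,zhou} allow the learner no such supervision.

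Sections \ref{sec:background} and \ref{sec:assumptions} set up the problem. Section \ref{sec:failures} presents the lower bounds and Section \ref{sec:method} the algorithm. Section \ref{sec:related} reviews earlier work, and Section \ref{sec:conclusion} lists what remains open. Proofs are collected in the appendix.

\section{Counterfactual supervision: background and formulations}\label{sec:background}
Logarithms are to base two, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive absolute constants that may change from line to line. We put $\one(t)=1$ for $t\ge0$ and $\one(t)=0$ otherwise.

\subsection{Formulation of the learning problem}
We use the structural equation model (SEM) of \cite{ahuja,dengjia}.

\begin{Assumption}[Linear classification SEM]\label{as:sem}
The invariant features $Z_{inv}\in\R^m$ and spurious features $Z_{spu}\in\R^{d-m}$ generate
\[
Y\leftarrow\one(w^*\cdot Z_{inv})\oplus N,\qquad X\leftarrow S(Z_{inv},Z_{spu}),
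\]
where $w^*\ne0$, the matrix $S\in\R^{d\times d}$ is invertible, and $N\sim\mathrm{Bernoulli}(q)$ is independent of $Z_{inv}$, with $q<1/2$.
\end{Assumption}

An \emph{environment} is any law of $(Z_{inv},Z_{spu},Y)$ with these $w^*,S,q$. Let $I\subseteq\R^d$ be the subspace of vectors $v$ for which $v\cdot S(z_{inv},z_{spu})$ does not depend on $z_{spu}$, and let $\Pi$ be the orthogonal projection onto $I$. Then $\Pi X$ is an injective linear image of $Z_{inv}$. Let $a\in I$ be the unit vector for which $a\cdot S(z_{inv},z_{spu})$ is a positive multiple of $w^*\cdot z_{inv}$.

The learner observes $(X,Y)$ in one training environment. As in \cite{dengjia}, it may also request \emph{counterfactual labels} $\lab(x)=\one(a\cdot x)$ at adaptively chosen points $x\in\R^d$. It returns a linear classifier $\one(v\cdot x+b)$.

\subsection{Background on CSIB}
A round of CSIB finds a linear feature map of least entropy among those with training risk at most $q$. It pushes one input far in two opposite directions of the selected subspace and requests both labels. If they differ, it stops. Otherwise it deletes the subspace and repeats. Each deletion lowers the dimension, so CSIB requests at most $2d$ labels, whichever procedure is used for the minimization.

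\subsection{Background on efficient learners}
A \emph{statistical query} (SQ) learner \cite{kearns} accesses the training distribution by submitting functions $\Psi(x,y)\in[-1,1]$. It receives $\E\Psi(X,Y)$ with an adversarial error of at most $\tau$, the tolerance. For learners that see individual samples we use the following hypothesis.

\begin{Definition}[LWE hardness at scale $T$]
Let $T=T(d)\ge d$ and $\ell=\lceil\sqrt d\rceil$. An LWE sample with modulus $p$, noise level $\alpha$ and secret $\bm c\in\Z_p^\ell$ is $(\bm z,\ \bm z\cdot\bm c/p+\varepsilon\bmod1)$, where $\bm z\in\Z_p^\ell$ is uniform and $\varepsilon\sim\mathcal N(0,\alpha^2)$. LWE is \emph{hard at scale $T$} if, for every constant $C$, there is $p=T^{O(1)}$ such that circuits of size $T^{O(1)}$ have advantage $T^{-\omega(1)}$ in distinguishing LWE samples with $\alpha=T^{-C}$ and a uniform secret from uniform samples.
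\end{Definition}

For $T=d^{O(1)}$ this is the standard assumption. It follows from the quantum hardness of approximating worst-case lattice problems within every polynomial factor \cite{regev}. For $\log T=d^{o(1)}$ it follows from the usual subexponential version, in which both the security and the modulus-to-noise ratio are subexponential. As is customary, real numbers are represented to sufficient precision.

\section{Counterfactual supervision: assumptions and learnability}\label{sec:assumptions}
Fix $H,R,\kappa\ge2$, all known to the learner. Let $D=X-X'$ be the difference of two independent training inputs of class $Y=1$, and let $\Sigma=\E DD^\top$.

\subsection{Assumptions about the training environment}
\begin{Assumption}[Independent spurious noise]\label{as:ind}
For some matrix $A$, the vector $W=Z_{spu}-AZ_{inv}$ is independent of $Z_{inv}$ given $Y=1$.
\end{Assumption}

This covers two of the three mechanisms in \cite{dengjia}: Spurious correlation 1, $Z_{spu}\leftarrow AZ_{inv}+W$, and Spurious correlation 3, $Z_{spu}\leftarrow W_1Y+W_0(1-Y)$.

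\begin{Assumption}[Margin and conditioning]\label{as:reg}
We have $\Pb(Y=1)\ge1/\kappa$, $\|\E[X\mid Y=1]\|\le R$, and $|a\cdot X|\ge(1+\|\Pi X\|)/\kappa$ almost surely. For every unit vector $u$, $\E(u\cdot D)^2\ge\kappa^{-2}$ and $\E|u\cdot D|^3\le\kappa^3$.
\end{Assumption}

\begin{Assumption}[Entropy of the invariant features]\label{as:ent}
There is a countable measurable partition of $I$ into cells of diameter at most $1/R$ such that, given $Y=1$, the cell containing $\Pi X$ has Shannon entropy at most $H$.
\end{Assumption}

A discrete $Z_{inv}$ with entropy at most $H$ given $Y=1$ satisfies this for every $R$. The spurious features may have more or less entropy than the invariant ones. We write $\mathcal C(d,H,R,\kappa)$ for the class of instances satisfying Assumptions \ref{as:sem}--\ref{as:ent}.

\subsection{Assumptions about the OOD environments}
Let $\mathcal E_R$ consist of all environments in which $\|X\|\le R$ almost surely and Assumption 8 of \cite{dengjia} holds. The latter says that every linear classifier of $Z_{inv}$, with bias, that is optimal in training remains optimal.

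\begin{Definition}
A classifier \emph{succeeds} if its $0$-$1$ risk is at most $q$ in every environment of $\mathcal E_R$. A learner \emph{solves} a class if, on each instance, its output succeeds with probability at least $1/2$. It is \emph{efficient} if its running time (for SQ learners, the number of queries and $1/\tau$) is polynomial in $d$, $\kappa$, $2^H$ and $\log R$.
\end{Definition}

For nonempty $\mathcal E_R$ this is the minimax criterion of \cite{dengjia}. Indeed, replacing $X$ by $\Pi X$ keeps an environment in $\mathcal E_R$ and makes its Bayes risk equal to $q$. The quantity $2^H$ is the effective number of values of the invariant features.

\section{Failures of efficient learners}\label{sec:failures}
Both lower bounds use the following instances, which are built from Gaussian pancakes \cite{dks,clwe}. Here $L_0$ is a large absolute constant and $e_1,\dots,e_d$ is the standard basis.

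\begin{Example}\label{ex}
Let $L\ge L_0$ and $R\ge2^H$. Let $\xi=\gamma a$, where $a$ is a unit vector with $a_1\ge1/\sqrt2$ and $L\le\gamma\le2^H/(4L)$. Draw $G\sim\mathcal N(0,\mathrm{Id}_d)$ conditioned on
\[
\mathrm{dist}(\xi\cdot G,\Z)\le\frac1{2R^2}\quad\text{and}\quad|a\cdot G|\le L .
\]
The instance $P_\xi$ has a uniform label $Y$, independent of $G$, and $X=(2Y-1)(G+3Le_1)$. The matrix $S$ is orthogonal with first column $a$, and $Z_{inv}=a\cdot X$.
\end{Example}

Since $(2Y-1)Z_{inv}\in[L,4L]$, the invariant feature is bounded and strictly separable, and $q=0$. The spurious features follow Spurious correlation 3 with Gaussian $W_0,W_1$. Lemma \ref{lem:ex} shows that $P_\xi\in\mathcal C(d,H,R,6)$. It also shows that a classifier whose direction is not within $12L/R$ of $a$ has risk at least $1/2$ in a test environment where only the spurious features have changed.

\subsection{Failure under statistical queries}
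\begin{Theorem}[Labels against computation]\label{thm:sq}
Let $d\ge2$, $R\ge2^H$ and $\tau\le1/4$. If an SQ learner solves $\mathcal C(d,H,R,6)$ with at most $k$ counterfactual labels and $Q\ge1$ queries of tolerance $\tau$, then
\[
k+\log Q\ \ge\ (d-1)\Big(H-\log\log\frac1\tau-C\Big)-2\log\frac R\tau .
\]
The same holds if each label is replaced by the answer to an arbitrary yes/no question about the instance.
\end{Theorem}

\subsection{Failure under Learning With Errors}
A learner that sees samples can build its counterfactuals from them, for example by asking which of two training points has the larger invariant feature. The next theorem covers such strategies.

\begin{Theorem}[General learners]\label{thm:lwe}
Let $H=H(d)$ and $R=R(d)\ge2^H$. Suppose that $T=dR$ satisfies $\log T=o(\sqrt d)$ and that LWE is hard at scale $T$. If a learner solves $\mathcal C(d,H,R,6)$ in time $T^{O(1)}$ with at most $k$ counterfactual labels, then for all large $d$,
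\[
k\ \ge\ d\Big(H-\tfrac12\log d-2\log\log T-5\Big).
\]
\end{Theorem}

\subsection{Understanding the failures}
The obstacle is computational, because the exact bottleneck solves these instances unaided.

\begin{Proposition}\label{prop:ib}
Let $R\ge2^{H+9}$ and draw at least $Cd4^H$ samples from $P_\xi$. Among unit vectors $v$ for which $\one(v\cdot x)$ makes no error on the sample, minimize the empirical entropy of $\lfloor R^2\,v\cdot X\rfloor$. With probability at least $0.9$, every minimizer succeeds.
\end{Proposition}

Take $H=\log d$ and $R=2^9d$. With exact minimization, CSIB finds a successful classifier in its first round from $O(d^3)$ samples. Under standard LWE, every polynomial-time learner needs $(\frac12-o(1))d\log d$ labels on the same instances, which exceeds the $2d$ that CSIB can request. So no polynomial-time replacement for the entropy step can preserve the guarantee of CSIB.

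The reason is that a projection of the data looks Gaussian within each class unless its direction is within about $2^{-H}$ of $\pm a$. There are about $2^{dH}$ directions at this spacing. A label halves their number, whereas a statistical query can examine only a few of them.

\section{Counterfactual initialization with multiscale refinement}\label{sec:method}
We now show that, for every instance in the class, the data can take over once $a$ is known to accuracy about $2^{-H}$. Put $\zeta(t)=e^{-t^2/2}$. For a vector $v$ and a scale $\sigma>0$, let $t=v\cdot D/\sigma$ and define
\[
F=\E\,\zeta(t),\qquad M=-\E\,[D\,\zeta'(t)],\qquad \Gamma=-\E\,\zeta''(t).
\]
Thus $F(v,\sigma)$ is a smoothed probability that two scores collide at scale $\sigma$. Differentiating gives
\begin{equation}\label{eq:key}
\frac{\Gamma}{F}=1-\frac{\partial\log F}{\partial\log\sigma}.
\end{equation}
Where $\Gamma/F$ is noticeably positive, a step of FastICA type \cite{fastica} shrinks the spurious part of $v$. Where it is not, \eqref{eq:key} says that halving $\sigma$ roughly halves the collision probability, which uses up one bit of entropy. Any window of slightly more than $H$ dyadic scales therefore contains a useful scale. Algorithm \ref{alg} buys enough precision to make room for one such window, and then slides the window toward zero using training data alone.

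\begin{algorithm}[ht]
\caption{Counterfactual initialization with multiscale refinement}\label{alg}
\textbf{Parameters:} $\rho=\frac1{2(H+8)}$, $K=C_1\kappa^6/\rho$, $\delta_0=2^{-H}(\kappa H)^{-C_0}$, $\nu=\lceil\log(2\kappa/\delta_0)\rceil$, with absolute constants $C_0,C_1$. Hats on $F,\Gamma,M,\Sigma$ denote estimates.
\begin{enumerate}
\item For each $i$, set $u_i=e_i$ if $\lab(e_i)=1$ and $u_i=-e_i$ otherwise. Set $\bar u=\frac1d\sum_iu_i$.
\item For each $i$, request $\lab(u_i-t\bar u)$ for $t=1,2,\dots$ until it is $0$. Bisect $[t-1,t]$ with $\nu$ more such labels, and let $\hat r_i$ be the final lower endpoint.
\item Let $v$ be $\sum_i\hat r_iu_i$ scaled to unit length, and let $\delta=\delta_0$.
\item While $\delta>1/(4\kappa^2R)$: choose $\sigma$ maximizing $\hat\Gamma/\hat F$ over a fine geometric grid in $[K\delta,2^{H+8}K\delta]$, and set
\[
v\leftarrow v-\sigma\hat\Sigma^{-1}\hat M/\hat\Gamma,\qquad\delta\leftarrow\delta/2.
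\]
\end{enumerate}
\textbf{Output:} the classifier $\one(v\cdot x)$.
\end{algorithm}

\begin{Theorem}[Guarantee of Algorithm \ref{alg}]\label{thm:alg}
On every instance of $\mathcal C(d,H,R,\kappa)$, Algorithm \ref{alg} succeeds with probability at least $0.9$ and requests at most
\[
k^*=d(\nu+3)=d\big(H+O(\log(\kappa H))\big)
\]
counterfactual labels. It is efficient, both with samples and with statistical queries.
\end{Theorem}

Substituting the efficiency bounds into Theorems \ref{thm:sq} and \ref{thm:lwe} gives our main conclusion.

\begin{Corollary}\label{cor}
Fix $\kappa\ge6$ and let $d\to\infty$. The number of counterfactual labels necessary and sufficient to solve $\mathcal C(d,H,R,\kappa)$ is $(1+o(1))dH$
\begin{enumerate}
\item[(i)] for efficient SQ learners, if $H/\log\log d\to\infty$ and $H\le\log R=o(dH)$;
\item[(ii)] for all efficient learners, if $H/\log d\to\infty$, $H\le\log R\le d^{o(1)}$, and LWE is hard at scale $dR$.
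\end{enumerate}
\end{Corollary}

On the hard instances, the whole tradeoff of Theorem \ref{thm:sq} is attained to leading order.

\begin{Proposition}\label{prop:trade}
Let $R\ge2^{H+9}$, $\kappa=6$ and $0\le k\le k^*$. An SQ learner solves the instances of Example \ref{ex} with $k$ labels and $2^{k^*-k}\,\mathrm{poly}(d,2^H,\log R)$ queries of tolerance $1/\mathrm{poly}(d,2^H)$.
\end{Proposition}

\begin{remark}
Many coarse labels cannot replace precise ones. Suppose that the annotator answers with the nearest point to $a$ in an $\eta$-net of the sphere, so that it is correct whenever $|a\cdot x|>\eta\|x\|$. All its answers are determined by $\lceil d\log(3/\eta)\rceil$ bits. In regime (i), Theorem \ref{thm:sq} then forces $\eta\le2^{-(1-o(1))H}$, however many labels are requested.
\end{remark}

\section{Related works}\label{sec:related}
\subsection{Theory of computational barriers}
\textbf{Based on invariance.} Gu et al.\ \cite{gu} prove that deciding whether a nontrivial invariant linear predictor exists is NP-hard. Zhou et al.\ \cite{zhou} give an average-case barrier for spurious correlation removal under a black-box sparse recovery hypothesis. Both concern passive data from several environments. Guessing the labels turns a label-free bound of $Q$ steps into a bound of only about $\log Q$ labels, so polynomial hardness alone says little about a learner with $d$ labels.

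\textbf{Based on hidden directions.} Gaussian pancakes were introduced for SQ lower bounds by Diakonikolas, Kane and Stewart \cite{dks}, and applied to adversarial robustness by Bubeck et al.\ \cite{bubeck}. Bruna et al.\ \cite{clwe} proved lattice-based and SQ hardness for the equally spaced version. Theorem \ref{thm:sq} applies the correlation method of Feldman et al.\ \cite{feldman} to a packing at spacing about $2^{-H}$, which is what gives the sharp constant.

\textbf{Based on leakage resilience.} Counterfactual labels leak information about the hidden direction. Theorem \ref{thm:lwe} combines two known tools: the lossy-mode argument of Goldwasser et al.\ \cite{gkpv} (see also \cite{bd}), and the passage from LWE to Gaussian samples of Gupte, Vafa and Vaikuntanathan \cite{gvv}. What is new is that the tolerated leakage is governed by the entropy of the hidden feature, and that Theorem \ref{thm:alg} shows this amount to be asymptotically optimal.

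\subsection{Methods with additional supervision}
\textbf{Based on pairs and queries.} Bai et al.\ \cite{grit} estimate the spurious subspace from noisy invariant pairs. Each pair supplies a vector, whereas a label supplies one bit. Query synthesis learns a halfspace to accuracy $1/R$ with $O(d\log R)$ labels \cite{chk}, and our initialization is a simple procedure of this kind. Point location finds the signs of $a$ on $n$ given vectors with $\tilde O(d\log n)$ labels \cite{hklm}. Applied to differences of training points, it suggests the order $dH$ up to polylogarithmic factors, but not the constant.

\textbf{Others.} Our update is adapted from the FastICA iteration of Hyv\"arinen \cite{fastica}, and counting entropy across scales is familiar from fractal geometry \cite{hochman}. Here the count selects a bandwidth that works for an arbitrary unknown source. Lattice reduction recovers hidden directions with suitable discrete structure when the noise is exponentially small \cite{zadik,dk}.

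\section{Conclusion, limitations and future work}\label{sec:conclusion}
For an efficient learner, each bit of entropy in the invariant features costs $d$ counterfactual labels, and a larger shift costs nothing further. CSIB stays below this price only through a minimization that cannot be carried out efficiently.

The LWE bound loses $\frac12d\log d$ labels, so for $H\le\frac12\log d$ our lower bound applies to SQ learners only. The hard invariant features lie in thin intervals rather than on exact atoms, and in view of \cite{zadik,dk} we do not expect Theorem \ref{thm:lwe} to extend to arbitrarily large $R$ on these instances. The algorithm does not cover Spurious correlation 2 of \cite{dengjia}, where spurious features cause invariant ones, or nonlinear mixing. Our results are worst-case statements, and we report no experiments.

\appendix
\section{Proofs}
\subsection{Preliminary}
In the lower bounds we cut a learner off when it exceeds its budget, so the budget holds for every sequence of answers. Let $\phi$ denote the standard Gaussian density in any dimension. Let $\theta(t)=R^2$ if $\mathrm{dist}(t,\Z)\le1/(2R^2)$, and $\theta(t)=0$ otherwise. This function has period $1$, mean $1$, and Fourier coefficients of modulus at most $1$.

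\begin{Lemma}\label{lem:sandwich}
Let $v=v'+v''$ with $v'\in I$. Suppose that, almost surely in training, $v'\cdot X$ has the sign of $a\cdot X$ and $|v'\cdot X|>R\|v''\|$. Then $\one(v\cdot x)$ succeeds.
\end{Lemma}
\begin{proof}
A classifier of $Z_{inv}$ that differs from $\lab$ with probability $r$ has risk $q+(1-2q)r$, so it is optimal exactly when $r=0$. The two classifiers $\one(v'\cdot x\pm R\|v''\|)$ are optimal in training. Hence they equal $\lab$ almost surely in each environment of $\mathcal E_R$. When $\|x\|\le R$, the value $\one(v\cdot x)$ lies between them.
\end{proof}

\begin{Lemma}\label{lem:dir}
Let $y,y'\in\R^{d-1}$ have norm at most $1$, and let $a,a'$ be the unit vectors along $(1,y),(1,y')$. Then $a_1\ge1/\sqrt2$, $a\cdot a'\ge0$ and $\|a-a'\|\ge\|y-y'\|/2$.
\end{Lemma}
\begin{proof}
The first two claims are immediate. For the third, $a_1(y-y')=(a_1y-a_1'y')+(a_1'-a_1)y'$ has norm at most $\sqrt2\|a-a'\|$.
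\end{proof}

\begin{Lemma}\label{lem:ex}
In Example \ref{ex}:
\begin{enumerate}
\item[(a)] $P_\xi$ belongs to both $\mathcal C(d,H,R,6)$ and $\mathcal C(d,H,R^2,6)$.
\item[(b)] The density of $G$ is within $e^{-L^2/3}$ of $\theta(\xi\cdot g)\phi(g)$ in $L^1$.
\item[(c)] If $\one(v\cdot x+b)$ has risk below $1/2$ throughout $\mathcal E_R$, then $v\neq0$ and $\|v/\|v\|-a\|\le12L/R$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Note that $R\ge2^H\ge4L^2$.

(a) The part of $G$ orthogonal to $a$ is standard Gaussian and independent of $a\cdot G$. This gives Assumption \ref{as:ind} with $A=0$. The variable $a\cdot G$ lies in at most $2L\gamma+2\le2^H$ intervals of length at most $R^{-2}$, which gives Assumption \ref{as:ent}. Given $\xi\cdot G\bmod1$, it has Gaussian weights on a grid in $[-L,L]$ of spacing $1/\gamma\le1/L$. Its moments are ratios of Riemann sums, and they tend uniformly to the Gaussian moments as $L\to\infty$. For $L\ge L_0$ its variance is therefore at least $1/2$ and its third absolute moment at most $2$. For unit $u$ it follows that $\E(u\cdot D)^2\ge1$ and $(\E|u\cdot D|^3)^{1/3}\le4\cdot2^{1/3}<6$. Finally, $|a\cdot X|=\|\Pi X\|\ge1$, and the class mean has norm at most $4L\le R$.

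(b) By Fourier expansion, the total mass of $\theta(\xi\cdot g)\phi(g)$ differs from $1$ by at most $\sum_{j\ne0}e^{-2\pi^2\gamma^2j^2}\le e^{-L^2}$. Summing over periods, its mass on $\{|a\cdot g|>L\}$ is at most
\[
\frac2\gamma\sum_{j\ge0}\phi(L+j/\gamma)\le2\int_{L-1}^\infty\phi\le e^{-(L-1)^2/2}.
\]
Deleting this part and normalizing changes the function by at most $2e^{-(L-1)^2/2}+e^{-L^2}\le e^{-L^2/3}$ in $L^1$.

(c) Scale so that $\|v\|\in\{0,1\}$, and write $v=v_\parallel a+v_\perp u$ with $u\perp a$ a unit vector and $v_\perp\ge0$. Keep the law of $Z_{inv}$ and put $X=Z_{inv}a-(2Y-1)(R/2)u$. This environment belongs to $\mathcal E_R$, and it is symmetric under $(x,y)\mapsto(-x,1-y)$. If $v_\parallel\le0$ or $v_\perp\ge8L/R$, every input $x$ of class $1$ has $v\cdot x\le0$. The classifier then errs on $x$ or on $-x$, so its risk is at least $1/2$. In the remaining case $\|v-a\|\le\sqrt2v_\perp\le12L/R$.
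\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}
\begin{proof}
Put $L=\max\{L_0,2\sqrt{\ln(1/\tau)}\}$ and $\gamma=2^H/(4L)$. If $\gamma<L$, the claim is trivial for large $C$. Otherwise take a maximal $(2L/\gamma)$-separated subset of the unit ball in $\R^{d-1}$. By a volume comparison and Lemma \ref{lem:dir}, it gives a set $\Xi$ of vectors $\xi=\gamma a$ as in Example \ref{ex} with
\[
|\Xi|\ge\big(2^H/(8L^2)\big)^{d-1},\qquad a\cdot a'\ge0,\qquad\|a-a'\|\ge L/\gamma\quad(a\ne a').
\]
As $L/\gamma>24L/R$, Lemma \ref{lem:ex}(c) shows that a classifier succeeds for at most one $\xi\in\Xi$.

\emph{Correlations.} Let $h_\xi(g)=\theta(\xi\cdot g)-1$, and take inner products in $L^2(\phi)$. Since $\theta^2=R^2\theta$, we have $\langle h_\xi,h_\xi\rangle\le2R^2$. For distinct $\xi,\xi'\in\Xi$ and integers $j,l$,
\[
\|j\xi+l\xi'\|^2\ge\gamma^2(1-a\cdot a')(j^2+l^2)\ge L^2(j^2+l^2)/2 .
\]
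For Gaussian $g$, the density of $(\xi\cdot g,\xi'\cdot g)\bmod1$ has the summable Fourier coefficients $e^{-2\pi^2\|j\xi+l\xi'\|^2}$. Because $\theta-1$ has mean zero,
\[
|\langle h_\xi,h_{\xi'}\rangle|\le\sum_{j\ne0}\sum_{l\ne0}e^{-\pi^2L^2(j^2+l^2)}\le e^{-L^2}\le\tau^2/8 .
\]

\emph{One query.} For a query $\Psi$, let $\bar\Psi(g)=\frac12\Psi(g+3Le_1,1)+\frac12\Psi(-g-3Le_1,0)$. Call $\langle\bar\Psi,1\rangle$ the null answer, and say that $\Psi$ \emph{detects} $\xi$ if $|\langle\bar\Psi,h_\xi\rangle|>\tau/2$. Since $e^{-L^2/3}\le\tau/2$, Lemma \ref{lem:ex}(b) shows that the null answer is valid for each undetected $\xi$. Suppose that $\Psi$ detects $n$ elements of $\Xi$. Apply Cauchy--Schwarz to $\bar\Psi$ and the sum of the corresponding $h_\xi$, signed to correlate positively with it. This gives
\[
n^2\tau^2/4\le2nR^2+n^2\tau^2/8,\qquad\text{so}\qquad n\le16R^2/\tau^2 .
\]

\emph{Counting.} Let the oracle give the null answer unless the query detects the true $\xi$, and the exact answer otherwise. Fix the coins of the learner. Run it with null answers on each of the $2^k$ strings of yes/no answers. These runs contain at most $2^kQ$ queries and $2^k$ outputs. If none of these queries detects $\xi$, then the actual run on $P_\xi$ is one of these runs. So the learner succeeds for at most $2^k(16QR^2/\tau^2+1)$ elements of $\Xi$. Averaging over the coins gives $|\Xi|/2\le17\cdot2^kQR^2/\tau^2$. Taking logarithms and using $2\log L\le\log\log(1/\tau)+C$ completes the proof.
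\end{proof}

\subsection{Proof of Theorem \ref{thm:lwe}}
\begin{proof}
Put $L=\log T$ and $B=\lfloor2^H/(8L^2\sqrt d)\rfloor$. If $B=0$ there is nothing to prove. Draw $s\in\Z^d$ with
\[
s_1=B\lceil\sqrt d\rceil,\qquad s_2,\dots,s_{d-1}\text{ independent and uniform in }\{1,\dots,B\},\qquad s_d=1,
\]
and let $\xi=Ls$ and $a=s/\|s\|$. For large $d$ we have $\|s\|\le2B\sqrt d\le2^H/(4L^2)$. With Lemma \ref{lem:dir}, this shows that $\xi$ is allowed in Example \ref{ex}. It also shows that distinct values of $s$ give directions at distance at least $1/(2s_1)\ge2L^2/R>24L/R$. Say that the learner \emph{wins} if its output direction is within $12L/R$ of $a$. An output wins for at most one $s$.

Let $n=T^{O(1)}$ bound the number of samples used. We turn a seed $(x_1,\dots,x_{d-1})\in[0,1)^{d-1}$ into a sample as follows. Draw $\eta$ uniformly from $[-1/(2R^2),1/(2R^2)]$ and set
\begin{equation}\label{eq:last}
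x_d=\eta-\sum_{i<d}s_ix_i\bmod1 .
\end{equation}
For each $i\le d$, draw $g_i\in x_i+\Z$ with probability proportional to $e^{-g_i^2/(2L^2)}$. Put $G=g/L$ and form $(X,Y)$ as in Example \ref{ex}. We run the learner on $n$ such samples, answering its requests by $\one(s\cdot x)$, in three experiments.

\emph{Experiment 1: uniform seeds.} Here $x$ has density $\theta(s\cdot x)$ on the torus. Since $s$ is integral, the density of $G$ at $y$ is
\[
\frac{\theta(\xi\cdot y)\phi(y)}{\prod_i\Theta(Ly_i)},\qquad\Theta(t)=\frac1L\sum_{j\in\Z}\phi\Big(\frac{t+j}L\Big).
\]
Poisson summation gives $|\Theta-1|\le e^{-L^2}$. By Lemma \ref{lem:ex}(b), the samples are within total variation $O(nd\,e^{-L^2/3})=o(1)$ of samples from $P_\xi$. By Lemma \ref{lem:ex}(c), the learner wins with probability at least $1/2-o(1)$.

\emph{Experiment 2: LWE seeds.} Choose $\alpha=T^{-O(1)}$ with $n\alpha R^3=o(1)$, and let $p=T^{O(1)}$ be the corresponding hard modulus. Draw uniform $\bm c_1,\dots,\bm c_{d-1}\in\Z_p^\ell$ once. For each sample draw a fresh uniform $\bm z$ and fresh $\varepsilon_i\sim\mathcal N(0,\alpha^2)$, and use the seed $x_i=\bm z\cdot\bm c_i/p+\varepsilon_i\bmod1$. Replace the coordinates by uniform ones, one at a time. Each replacement is an instance of LWE, so circuits of size $T^{O(1)}$ distinguish these seeds from uniform seeds with advantage $d\,T^{-\omega(1)}=o(1)$. Such a circuit can draw $s$ itself, produce the samples, answer the requests and check for a win. The winning probability is therefore still at least $1/2-o(1)$.

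\emph{Experiment 3: removing the dependence on $s$.} Let $\bm c^*=\sum_{i<d}s_i\bm c_i\bmod p$. In Experiment 2, equation \eqref{eq:last} reads
\[
x_d=\eta-\bm z\cdot\bm c^*/p-\sum_{i<d}s_i\varepsilon_i\bmod1 .
\]
Now omit the last sum. Shifting $\eta$ by $t$ changes its law by at most $R^2|t|$ in total variation. Conditioning on $s$, the secrets, and all $\bm z$ and $\varepsilon_i$, we see that the experiment changes by at most $nR^2\alpha\|s\|\le n\alpha R^3=o(1)$.

In Experiment 3, fix all random choices other than $s$, including the coins used to draw the $g_i$. The output is then a function of $\bm c^*$ and at most $k$ label answers, so it takes at most $p^\ell2^k$ values. Since $s$ is uniform on $B^{d-2}$ values,
\[
1/2-o(1)\le p^\ell2^k/B^{d-2}.
\]
Both $\ell\log p$ and $\log B$ are $o(d)$, so $k\ge d\log B-o(d)$. Finally, $\log B\ge H-\frac12\log d-2\log L-4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
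Write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $|v|_\Sigma$ for the associated norm. Assumption \ref{as:reg} gives
\[
\|u\|/\kappa\le|u|_\Sigma\le\kappa\|u\|,\qquad(\E|u\cdot D|^3)^{1/3}\le\kappa^2|u|_\Sigma .
\]
The input $X$ is an invertible linear function of $(Z_{inv},W)$. Let $J$ be the subspace of vectors whose score depends on $W$ only. Then $\R^d=I\oplus J$, and we write $v=v_I+v_J$. By Assumption \ref{as:ind}, the centered families $(v\cdot D)_{v\in I}$ and $(u\cdot D)_{u\in J}$ are independent. In particular $I$ and $J$ are $\Sigma$-orthogonal.

\begin{Lemma}[One step]\label{lem:step}
Suppose that $\|v\|,\|v_I\|\le2$ and $\max\{|v_J|_\Sigma,2/R\}\le\sigma\le1$.
\begin{enumerate}
\item[(a)] $F\ge2^{-H-7}$ and $F\ge\sigma/(40\kappa)$.
\item[(b)] If $\Gamma\ge\rho F$, then $v^+=v-\sigma\Sigma^{-1}M/\Gamma$ satisfies, for an absolute constant $C_2\ge2$,
\[
|v^+_J|_\Sigma\le\frac{C_2\kappa^6|v_J|_\Sigma^2}{\rho\sigma},\qquad|v^+-v|_\Sigma\le\frac{\sqrt{40\kappa\sigma}}\rho .
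\]
\end{enumerate}
\end{Lemma}
\begin{proof}
All probabilities are conditional on class $1$. Split $t=t_0+\varepsilon$ into the independent parts $t_0=v_I\cdot D/\sigma$ and $\varepsilon=v_J\cdot D/\sigma$. Put $\pi_0=\Pb(|t_0|\le1)$.

(a) Since $\E\varepsilon^2\le1$, we have $\Pb(|\varepsilon|\le2)\ge3/4$, and so
\begin{equation}\label{eq:F}
F\ge\tfrac34e^{-9/2}\pi_0\ge2^{-7}\pi_0 .
\end{equation}
By Jensen's inequality, $\Pi X$ and $\Pi X'$ share a cell of Assumption \ref{as:ent} with probability at least $2^{-H}$. In that case $|v_I\cdot D|\le2/R\le\sigma$. Hence $\pi_0\ge2^{-H}$, which proves the first bound.

The variance of $v\cdot X$ is at most $2\kappa^2$, so an interval of length $4\kappa$ carries half its mass. Cut this interval into at most $5\kappa/\sigma$ pieces of length at most $\sigma$. Cauchy--Schwarz gives $\Pb(|t|\le1)\ge\sigma/(20\kappa)$, which proves the second bound.

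(b) Let $\psi(x)=\E\zeta(t_0+x)$ and $p_j=\Pb(\lfloor v_I\cdot X/\sigma\rfloor=j)$. By Cauchy--Schwarz, the difference of two independent copies of this integer takes any given value with probability at most $\sum_jp_j^2\le\pi_0$. So $t_0$ lies in any interval $[y,y+1)$ with probability at most $3\pi_0$. With \eqref{eq:F},
\[
\|\psi'''\|_\infty\le3\pi_0\sum_{j\in\Z}\ \sup_{[j,j+1]}|\zeta'''|\le CF .
\]
Take $u\in J$ with $|u|_\Sigma=1$, and put $U=u\cdot D$. The pair $(U,\varepsilon)$ is independent of $t_0$, so $u\cdot M=-\E[U\psi'(\varepsilon)]$ and $\Gamma=-\E\psi''(\varepsilon)$. Also $\langle u,v\rangle_\Sigma=\sigma\E[U\varepsilon]$. Therefore
\[
\Gamma\,\langle u,v^+\rangle_\Sigma=\sigma\big(\E[U\psi'(\varepsilon)]-\E[U\varepsilon]\,\E\psi''(\varepsilon)\big).
\]
Expand $\psi'$ and $\psi''$ at zero. The term with $\psi'(0)$ vanishes because $\E U=0$, and the two terms with $\psi''(0)$ cancel. The remainder is at most
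\[
\sigma\|\psi'''\|_\infty\big(\tfrac12\E[|U|\varepsilon^2]+|\E[U\varepsilon]|\,\E|\varepsilon|\big)\le CF\kappa^6|v_J|_\Sigma^2/\sigma
\]
in absolute value, by H\"older's inequality. Dividing by $\Gamma\ge\rho F$ and maximizing over $u$ gives the first claim.

For any $u\in\R^d$ with $|u|_\Sigma=1$, the inequality $(\zeta')^2\le\zeta$ gives $|u\cdot M|\le\sqrt F$. Thus $|v^+-v|_\Sigma\le\sigma\sqrt F/\Gamma\le\sigma/(\rho\sqrt F)$, and part (a) gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
\emph{Initialization.} After Step 1, $a\cdot u_i\ge0$ for all $i$ and $a\cdot\bar u>0$. The ratios $r_i=(a\cdot u_i)/(a\cdot\bar u)$ sum to $d$, and $\lab(u_i-t\bar u)=1$ exactly when $t\le r_i$. Steps 1 and 2 use at most $d+\sum_i(r_i+1)+d\nu=d(\nu+3)$ labels. We have $\|\hat r-r\|\le2^{-\nu}\sqrt d\le2^{-\nu}\|r\|$, and $\sum_ir_iu_i$ is a positive multiple of $a$. After Step 3, therefore, $\|v-a\|\le2^{1-\nu}$ and $|v-a|_\Sigma\le\delta_0$.

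\emph{Induction hypothesis.} Set $C_1=4C_2$, $\delta_j=2^{-j}\delta_0$ and
\[
\Delta_j=\rho^{-1}\sqrt{40\kappa\,2^{H+8}K\delta_j}+\delta_j/4 .
\]
The numbers $K$ and $1/\rho$ are bounded by fixed powers of $\kappa H$, and $2^H\delta_0=(\kappa H)^{-C_0}$. A large absolute $C_0$ thus ensures $2^{H+8}K\delta_0\le1$ and $\delta_0+\sum_{j\ge0}\Delta_j\le1/(2\kappa^2)$. Assume for now that all estimates are entrywise accurate to $(d\kappa2^H)^{-C}$, for a large $C$. We claim that after $j$ rounds
\begin{equation}\label{eq:ind}
|v_J|_\Sigma\le\delta_j,\qquad|v-a|_\Sigma\le\delta_0+\sum_{i<j}\Delta_i .
\end{equation}
This holds for $j=0$ because $a\in I$. It implies $\|v-a\|\le1/(2\kappa)$ and $\|v_I-a\|\le1/(2\kappa)$.

\emph{A useful scale exists.} If another round is run, then $\delta_j>1/(4\kappa^2R)$, so $K\delta_j\ge2/R$. Lemma \ref{lem:step} applies on the whole window $[K\delta_j,2^{H+8}K\delta_j]$, and there $2^{-H-7}\le F\le1$. Integrating \eqref{eq:key} over the window gives
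\[
\int\frac\Gamma F\,d\log\sigma\ge(H+8)-(H+7)=1 .
\]
Hence $\Gamma/F\ge2\rho$ somewhere in it. The functions $F$ and $\Gamma$ and their derivatives in $\log\sigma$ are bounded by an absolute constant, so $\Gamma/F$ is $C4^H$-Lipschitz in $\log\sigma$. With grid spacing $c\rho4^{-H}$ in $\log\sigma$, the selected scale has $\Gamma/F\ge\rho$.

\emph{The update.} As $\sigma\ge K\delta_j$, Lemma \ref{lem:step}(b) gives $|v_J^+|_\Sigma\le\delta_j/4$. We have $\sigma/\delta_j\le2^{H+8}K$, $\Gamma\ge\rho2^{-H-7}$, $\|\Sigma^{-1}\|\le\kappa^2$ and $\|M\|\le\kappa$. The assumed accuracy therefore puts the computed update within $\delta_j/4$ of $v^+$ in $|\cdot|_\Sigma$. Together with the second bound of Lemma \ref{lem:step}(b), this proves \eqref{eq:ind} for $j+1$.

\emph{Success.} The loop ends after $O(\log(\kappa R))$ rounds, with $R\|v_J\|\le1/(4\kappa)$. In training, $|(v_I-a)\cdot X|\le\|\Pi X\|/(2\kappa)$. By the margin assumption, $v_I\cdot X$ has the sign of $a\cdot X$ and modulus at least $1/\kappa$. Lemma \ref{lem:sandwich} applies.

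\emph{Estimation.} First translate $X$, which leaves $D$ unchanged, so that each coordinate has class-$1$ mean $O(\kappa)$. By Chebyshev's inequality, a binary search for approximate coordinate medians does this with $O(d\log(\kappa R))$ statistical queries. For $\omega\sim\mathcal N(0,1)$ we have $\zeta(t)=\E\cos\omega t$. Put
\[
\chi(\omega)=\E[e^{i\omega v\cdot X/\sigma}\mid Y=1],\qquad\mu(\omega)=\E[Xe^{i\omega v\cdot X/\sigma}\mid Y=1].
\]
Then
\[
F=\E_\omega|\chi|^2,\qquad\Gamma=\E_\omega[\omega^2|\chi|^2],\qquad M=2\,\E_\omega[\omega\,\mathrm{Im}(\mu\bar\chi)],\qquad\Sigma=2\,\mathrm{Cov}(X\mid Y=1).
\]
The coordinates of $X$ have conditional third absolute moments $O(\kappa^3)$, and $\Pb(Y=1)\ge1/\kappa$. After truncation at a polynomial level, $\chi$, $\mu$ and $\Sigma$ are thus obtained to the required accuracy from queries of tolerance $(d\kappa2^H)^{-O(1)}$. By Chebyshev's inequality, polynomially many draws of $\omega$ make all estimates accurate with probability $0.95$. Given samples, each query can be answered from a fresh batch of polynomial size, with total failure probability $0.05$ by Hoeffding's inequality.
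\end{proof}

\subsection{Proofs of Propositions \ref{prop:ib} and \ref{prop:trade}}
On $P_\xi$, write $v=v_\parallel a+v_\perp u$ as in Lemma \ref{lem:ex}. We use the following criterion:
\begin{equation}\label{eq:crit}
\text{if }\|v\|\ge\tfrac12,\ \ v_\perp\le\tfrac1R\text{ and the training risk is below }\tfrac12,\text{ then }\one(v\cdot x)\text{ succeeds.}
\end{equation}
Indeed, $|v_\parallel|\ge1/4$. If $v_\parallel<0$, then $(2Y-1)v\cdot X\le-L/4+3L/R<0$ whenever $u\cdot G\le0$, so the risk is at least $1/2$. Hence $v_\parallel\ge1/4$, and Lemma \ref{lem:sandwich} applies with $v'=v_\parallel a$.

\begin{proof}[Proof of Proposition \ref{prop:ib}]
Slabs and halfspaces have VC dimension $O(d)$. With probability $0.9$, all their empirical masses and risks are therefore accurate to $2^{-H-4}$. The vector $a$ is feasible, and its quantized score takes at most $4\cdot2^H$ values, so its entropy is at most $H+2$. If $v_\perp>1/R$, the Gaussian part of $v\cdot X$ bounds its density by $R$. Each quantized value then has probability at most $1/R$ and empirical frequency at most $2^{-H-3}$, so the entropy is at least $H+3$. Every minimizer thus meets the conditions of \eqref{eq:crit}.
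\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trade}]
Run Algorithm \ref{alg} with $R^2$ in place of $R$, as Lemma \ref{lem:ex}(a) allows. Request the first $k$ labels and try all $2^{k^*-k}$ continuations, discarding runs that exceed the budget or become undefined. With probability $0.9$, the correct continuation returns $v$ with $\|v-a\|\le1/12$ and $v_\perp\le R^{-2}$. This vector has training risk below $1/8$, and Lemma \ref{lem:step}(a) gives $F(v,2R^{-2})\ge2^{-H-7}$.

Estimate the risk and $F(v,2R^{-2})$ for every candidate. By Hoeffding's inequality, polynomially many draws of $\omega$ per candidate make all these estimates accurate with probability $0.9$. We can then select a candidate with $\|v\|\ge1/2$, risk below $1/2$ and $F(v,2R^{-2})\ge2^{-H-8}$. The Gaussian part of $v\cdot D$ gives $v_\perp F(v,\sigma)\le\sigma$. Hence $v_\perp\le2^{H+9}/R^2\le1/R$, and \eqref{eq:crit} applies.
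\end{proof}

\end{document}
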